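# On short regret proofs for streaming bandits with $\log\log T$ arm-passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Rathod's theorem that the algorithm UCB-LAM has regret $O(\sqrt{T\log T})$ with $M<K$ arms in memory and $O(\log\log T)$ passes. As printed, with constants depending only on $K$ and $M$, the theorem is false: the worst-case regret is $\Omega(T^{3/4})$ for infinitely many $T$. We give short proofs of the claimed inequality, for the same range of parameters and the same number of passes, after either of two corrections. It holds for UCB-LAM itself if the additive constant may depend on the smallest gap. It holds with constants depending only on $K$ and $M$ for an algorithm that stores two arms and knows $T$. Both proofs use only Hoeffding's inequality. We also show that no algorithm can avoid both corrections.

## 1 Introduction

In this paper we simplify and correct the analysis of regret minimization for multi-armed bandits with limited arm memory. There are $K$ arms in a stream, and a learner with $T$ pulls can hold only $M$ of them at a time. A discarded arm can be recovered only in a later pass, so we want both the regret and the number of passes to be small.

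Write $\log$ for the base-2 logarithm and $\ln$ for the natural one, and put
$$h_0=\Big\lceil\frac{K-1}{M-1}\Big\rceil,\qquad b_1=M(M+2),\qquad \lambda=\log_{b_1}\frac{T}{h_0},\qquad x_0=1+\lceil\log\lambda\rceil .$$
The algorithm UCB-LAM of [Rathod, 2021] is not told $T$ and makes at most $x_0$ passes. The main result of that paper, Theorem 4.5, asserts that for $2\le M<K$ and $T\ge KM^2(M+2)$ its regret satisfies
$$R_T\le 2C_0+C_2\log\lambda+C_4\sqrt{\lambda T/h_0},\tag{1}$$
with constants depending only on $K$ and $M$.

That statement is false, so we cannot prove it literally. We prove (1) under each of two corrections and show that a correction is unavoidable.

Contributions:

- For UCB-LAM, (1) holds once $C_0$ is allowed to depend on the smallest gap. In fact the regret on each fixed instance is $O(\log T)$ (Theorem 4.2).
- If $T$ is known, (1) holds with constants depending only on $K$ and $M$, using two stored arms and $x_0$ passes (Theorem 5.2).
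- UCB-LAM violates the printed claim. Moreover, every algorithm that is not told $T$ needs $\Omega(\log T/\log\log T)$ passes to satisfy (1) with such constants (Theorem 4.4).

The three proofs are independent of one another.

## 2 Related work

[Liau et al., 2018] obtained gap-dependent regret bounds in constant space. [Roy Chaudhuri and Kalyanakrishnan, 2020] obtained regret $O(\sqrt{T\log T})$ in $O(\log T)$ passes by running UCB1 [Auer et al., 2002] on groups of arms and doubling the run length after each pass. UCB-LAM squares the run length instead.

Rathod's analysis splits the regret into two sums. It then uses a simple-regret theorem, a telescoping sum over recommendations, the distribution-free bound for UCB1, and an estimate for a doubly exponential series. Our proof needs none of these steps. It keeps his idea of bounding the probability that the best arm is lost. It also keeps a standard tail bound for UCB1 [Audibert et al., 2009; Bubeck et al., 2009], which we prove in full.

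For known $T$, [Agarwal et al., 2022] obtained regret $O(T^{2^P/(2^{P+1}-1)}\sqrt{KP\log T})$ in $P$ passes; see also [Li et al., 2023]. At $P=x_0$ this exceeds (1) by a factor of order $\sqrt{\log\log T}$. [He et al., 2024] obtained sharper bounds without the $\log T$ factor, using best-arm identification and retention procedures. Thus the known-horizon rate is not new, and our contribution there is the short proof.

Our Algorithm 2 is that of Agarwal et al. with different caps on the number of pulls, and its stopping test goes back to Liau et al. The caps are a geometrically damped form of the grids in [Cesa-Bianchi et al., 2013; Perchet et al., 2016]. The usual analysis of this test, as in Liau et al., solves for the number of pulls and then splits into cases by the size of the gap. We bound the regret of every visit by one inequality and sum a geometric series.

The difficulty of keeping minimax bounds under a squaring schedule is familiar from doubling tricks [Besson and Kaufmann, 2018; Kalkanlı and Özgür, 2021]. Our lower bound uses a standard change of measure on the first samples of one arm; compare [Perchet et al., 2016; Huang et al., 2026].

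## 3 Preliminaries

### 3.1 Memory model

An algorithm stores the indices and statistics of at most $M$ arms, together with a constant number of counters. Only a stored arm can be pulled. A pass reads each arm from the stream at most once. An algorithm is *anytime* if its choices do not depend on $T$. Every algorithm below is cut off after $T$ pulls.

We assume throughout that $2\le M<K$ and $T\ge KM^2(M+2)$. Then $T/h_0>b_1$, so
$$1<\lambda\le 2^{x_0-1},\qquad x_0\le 2+\log\lambda.\tag{2}$$

### 3.2 Regret

Arm $a$ gives independent, identically distributed rewards in $[0,1]$ with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Let $\Delta$ be the smallest positive gap, with $\Delta=1$ if all arms are optimal. If $a_t$ is the arm pulled in round $t$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$
We use one external result.

**Theorem 3.1** [Hoeffding, 1963]. *Let $\bar X_s$ be the average of $s$ independent $[0,1]$-valued variables of mean $\mu$. For $\varepsilon>0$, each of the events $\bar X_s\ge\mu+\varepsilon$ and $\bar X_s\le\mu-\varepsilon$ has probability at most $e^{-2s\varepsilon^2}$.*

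## 4 Multi pass algorithm with unknown horizon

### 4.1 Intuition behind the proof

A run of UCB1 whose length $b$ is large enough to resolve the gap loses the best arm with probability $O(b^{-2})$. Runs in the next pass have length $b^2$, so this loss costs only a constant in expectation. If the gap is of order $b^{-1/2}$, however, the best arm may well be lost, and the cost is then of order $b^{3/2}$.

### 4.2 Description of UCB-LAM

A run of UCB1 starts with fresh statistics and pulls each of its arms once. Thereafter, when it has made $t$ pulls, it chooses an arm maximizing $\bar X_{a,s}+\sqrt{2\ln t/s}$. Here $s$ is the number of pulls of $a$ in the run, and $\bar X_{a,s}$ is their average reward.

> **Algorithm 1: UCB-LAM** [Rathod, 2021]
>
> Let $\hat a$ be the first arm. Phase $w=1,2,\dots$ is one pass, divided into $h_0$ sub-phases. In each sub-phase:
>
> 1. Keep $\hat a$ and load up to $M-1$ further arms, so that every arm is in memory in some sub-phase of the phase.
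> 2. Run UCB1 on the stored arms for $b_w=b_1^{2^{w-1}}$ rounds.
> 3. Replace $\hat a$ by a most played arm of this run.

Step 1 is possible because $h_0(M-1)\ge K-1$, and it is what Rathod's analysis assumes. The index updates in his pseudocode can skip the last arm, for example when $K=3$ and $M=2$; we treat this as a misprint. Our lower bound applies to either reading.

### 4.3 Regret analysis

**Lemma 4.1.** *Run UCB1 for $b\ge b_1$ rounds on at most $M$ arms, one of which has mean $\mu^*$.*

*(a) The expected regret of the run is at most $9M\ln b/\Delta$.*

*(b) If $b>16M\ln b/\Delta^2$, the most played arm is suboptimal with probability at most $2M^3/b^2$.*

Both parts follow from one tail bound, proved in Appendix A.

**Theorem 4.2 (Main result, unknown horizon).** *UCB-LAM makes at most $x_0$ passes, and*
$$R_T\le D+4h_0^2M^3x_0+\frac{36h_0M\ln T}{\Delta},$$
*where $D$ depends only on $K,M,\Delta$. In particular, (1) holds with $C_2=4h_0^2M^3$, $C_4=1$ and $C_0=C_0(K,M,\Delta)$.*

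*Proof.* By (2), $h_0b_{x_0}\ge h_0b_1^\lambda=T$, which gives the number of passes.

Choose $w_0=w_0(M,\Delta)\ge1$ so that $b_w>16M\ln b_w/\Delta^2$ for all $w\ge w_0$. The first $w_0$ phases cost at most their total length, $D=h_0(b_1+\dots+b_{w_0})$.

Consider a sub-phase of a phase $w>w_0$. An optimal arm was in memory during phase $w-1$. If none is in memory now, then one of at most $2h_0$ completed runs in phases $w-1$ and $w$ held an optimal arm and recommended a suboptimal one. Applying Lemma 4.1(b) to each run, conditionally on its past, bounds the probability of this by
$$2h_0\cdot\frac{2M^3}{b_{w-1}^2}=\frac{4h_0M^3}{b_w}.$$
In that event the sub-phase costs at most $b_w$, and otherwise Lemma 4.1(a) applies. Its expected regret is therefore at most $4h_0M^3+9M\ln b_w/\Delta$, also if the horizon cuts it short.

The last phase started, $W$, has $b_W\le T^2$. Hence $\sum_{w\le W}\ln b_w\le2\ln b_W\le4\ln T$, and summing over sub-phases gives the stated bound. Finally, $36h_0M\ln T/\Delta-\sqrt{T/h_0}$ is bounded above as a function of $T$, so (1) follows from (2). ∎

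### 4.4 Why the gap cannot be removed

Lemma A.5 of [Rathod, 2021] has a gap condition like the one in Lemma 4.1(b). It is dropped when that lemma is applied in Lemma A.2 of the same paper. We now show that the omission cannot be repaired.

Fix the order of the stream, and let $\mathbb P_0$ denote probability when all arms are Bernoulli$(1/2)$.

**Lemma 4.3.** *Let $1\le t<T$. Suppose that, with $\mathbb P_0$-probability at least $1/2$, an algorithm leaves some arm unpulled in rounds $t+1,\dots,T$. Then on some Bernoulli instance*
$$R_T\ge\frac{T-t}{24K^2\sqrt t}.$$

The proof is in Appendix A.

**Theorem 4.4.** *Fix $2\le M<K$.*

*(a) The worst-case regret of UCB-LAM is $\Omega(T^{3/4})$ along an infinite sequence of horizons.*

*(b) Suppose an anytime algorithm satisfies (1) with constants depending only on $K$ and $M$. Then under $\mathbb P_0$ it makes $\Omega(\log T/\log\log T)$ passes in expectation.*

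*Proof.* (a) Let $t\le2h_0b_w$ be the last round of phase $w$, and let $T=t+b_w^2$. Rounds $t+1,\dots,T$ form one sub-phase, which uses at most $M<K$ arms. Lemma 4.3 gives an instance with
$$R_T\ge\frac{b_w^{3/2}}{24K^2\sqrt{2h_0}},$$
and $T\le2b_w^2$ for large $w$.

(b) Let $t_i=(i!)^2$. At horizon $t_i$, the bound (1) is $O(\sqrt{t_i\,i\ln i})$. The lower bound of Lemma 4.3 for $t=t_{i-1}$ and $T=t_i$ is $\Omega(i\sqrt{t_i})$. So the hypothesis of that lemma fails for all large $i$.

Thus, with probability more than $1/2$, all $K$ arms are pulled in rounds $t_{i-1}+1,\dots,t_i$. Since $M<K$, this requires a read from the stream within that interval. A pass has at most $K$ reads, so the expected number of passes by round $t_i$ is at least $(i-O(1))/(2K)$. For $t_i\le T<t_{i+1}$ we have $i=\Theta(\log T/\log\log T)$. ∎

## 5 Multi pass algorithm with known horizon

### 5.1 Intuition and description

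We keep the arm with the best lower confidence bound seen so far, and leave any arm as soon as it appears worse than that bound. If visits in pass $w$ are capped at $m_w$ pulls, each costs about $m_w/\sqrt{m_{w-1}}$, apart from a logarithmic factor. We choose the caps so that this cost doubles from one pass to the next. The last pass then dominates the sum.

For a number of passes $P\ge1$, put
$$n=\frac TK,\qquad r(s)=\sqrt{\frac{\ln T}{s}},\qquad m_w=4^{w-P}\,n^{1-2^{-w}}\quad(0\le w\le P).$$
The real numbers $m_w$ increase with $w$, we have $m_0\le1$, and
$$m_w\,r(m_{w-1})=2^{w-P+1}\sqrt{n\ln T}.\tag{3}$$

> **Algorithm 2**
>
> Let $\hat a$ be the first arm and let $L=0$. In pass $w=1,\dots,P$, visit each arm $a$ as follows, writing $\bar X_s$ for the average of the first $s$ rewards of the visit.
>
> 1. Pull $a$ until the number $s\ge1$ of pulls satisfies $\bar X_s+r(s)<L$ or $s\ge m_w$.
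> 2. If $\bar X_s-r(s)>L$, set $L=\bar X_s-r(s)$ and $\hat a=a$.
>
> After pass $P$, pull $\hat a$ in all remaining rounds.

Only the arms $a$ and $\hat a$ are stored.

### 5.2 Regret analysis

For each arm and each pass $w$, draw in advance the $\lceil m_w\rceil$ rewards that the visit might use. Let $G$ be the event that $|\bar X_s-\mu_a|\le r(s)$ for every prefix of every such list. There are $K\sum_{w=1}^P\lceil m_w\rceil\le 4T/3+KP$ prefixes, and each fails with probability at most $2/T^2$ by Theorem 3.1. The complement of $G$ therefore contributes at most
$$T\,\mathbb P(G^c)\le3+KP\tag{4}$$
to the regret.

**Lemma 5.1.** *On $G$, each visit in pass $w$ costs at most $1+4m_w\,r(m_{w-1})$, and each pull after pass $P$ costs at most $2r(m_P)$.*

The proof is in Appendix B.

**Theorem 5.2 (Main result, known horizon).** *On every instance, Algorithm 2 satisfies*
$$R_T\le3+2KP+\big(16+2n^{2^{-P-1}}\big)\sqrt{KT\ln T}.$$
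*With $P=x_0$ passes it satisfies (1), with*
$$2C_0=3+4K,\qquad C_2=2K,\qquad C_4=\big(16+2b_1^{1/4}\big)\sqrt{Kh_0\ln(h_0b_1)}.$$

*Proof.* On $G$, by Lemma 5.1 and (3), the passes cost at most
$$KP+4K\sqrt{n\ln T}\sum_{w=1}^P2^{w-P+1}\le KP+16\sqrt{KT\ln T}.$$
The remaining rounds cost at most $2T\,r(m_P)=2n^{2^{-P-1}}\sqrt{KT\ln T}$. Adding (4) proves the first bound.

Now take $P=x_0$. Since $n\le T/h_0=b_1^\lambda$, the inequalities (2) give
$$n^{2^{-P-1}}\le b_1^{1/4},\qquad P\le2+\log\lambda,\qquad \ln T=\ln h_0+\lambda\ln b_1\le\lambda\ln(h_0b_1).$$
Substituting these proves (1). ∎

## 6 Conclusion

Inequality (1) holds with $x_0$ passes if either its additive constant may depend on the gap or the algorithm may depend on the horizon. In each case the proof consists of Hoeffding's inequality, union bounds and a geometric sum. Without either allowance, $O(\log\log T)$ passes are not enough for any algorithm with $M<K$.

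## Appendix

## A Proofs for Section 4

**Proof of Lemma 4.1.** Draw the rewards of the run in advance. Fix an optimal arm $a^*$ and a suboptimal arm $a$ of the run, and let $N_a$ count the pulls of $a$. Let $u>8\ln b/\Delta_a^2$ be an integer.

Suppose $N_a>u$. Then pull number $u+1$ of $a$ was chosen after $t$ rounds, where $u<t<b$, at a moment when $a^*$ had $s$ pulls, where $1\le s<t$. The index of $a$ was at least that of $a^*$, while $2\sqrt{2\ln t/u}<\Delta_a$. Hence
$$\bar X_{a,u}\ge\mu_a+\sqrt{2\ln t/u}\qquad\text{or}\qquad\bar X_{a^*,s}\le\mu^*-\sqrt{2\ln t/s}.$$
For each $t$, as $s$ varies, these are $t$ events in all. Each has probability at most $t^{-4}$ by Theorem 3.1. Therefore
$$\mathbb P(N_a>u)\le\sum_{t>u}t^{-3}\le\frac1{2u^2}.\tag{5}$$

(a) By (5), $\mathbb EN_a=\sum_{u\ge0}\mathbb P(N_a>u)\le8\ln b/\Delta_a^2+2$. Since $\ln b\ge\ln8>2$, this gives $\Delta_a\,\mathbb EN_a\le9\ln b/\Delta$. Sum over the arms.

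(b) A most played arm has more than $u=\lceil b/M\rceil-1$ pulls, and $u\ge b/(2M)>8\ln b/\Delta^2$. Summing (5) over the suboptimal arms gives $M/(2u^2)\le2M^3/b^2$. ∎

**Proof of Lemma 4.3.** For some arm $a$, the event $E$ that $a$ is not pulled in rounds $t+1,\dots,T$ has $\mathbb P_0(E)\ge1/(2K)$. Let $\mathbb P_1$ denote probability when the mean of $a$ is raised to $1/2+\varepsilon$, where $\varepsilon=1/(3\sqrt t)$.

Draw all rewards in advance. The event $E$ is determined by the first $t$ rewards of $a$, the rewards of the other arms, and the algorithm's own randomness. Let $Z$ be the likelihood ratio of $\mathbb P_0$ to $\mathbb P_1$ for these variables. By independence and Bernoulli's inequality,
$$\mathbb E_1Z^2=\Big(\frac{1/4}{1/2+\varepsilon}+\frac{1/4}{1/2-\varepsilon}\Big)^t=(1-4\varepsilon^2)^{-t}\le2.$$
By Cauchy–Schwarz, $\mathbb P_0(E)^2=(\mathbb E_1[Z\mathbf 1_E])^2\le2\,\mathbb P_1(E)$, so $\mathbb P_1(E)\ge1/(8K^2)$. In the raised instance, on $E$, each of the last $T-t$ pulls costs $\varepsilon$. ∎

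## B Proofs for Section 5

**Proof of Lemma 5.1.** On $G$ we always have $L\le\mu_{\hat a}\le\mu^*$. So an optimal arm never satisfies $\bar X_s+r(s)<L$, and its visit in a completed pass $w$ lasts at least $m_w$ pulls. As $L$ never decreases,
$$L\ge\mu^*-2r(m_w)\quad\text{at all times after pass }w.\tag{6}$$
This also holds for $w=0$, because $2r(m_0)\ge1$. Taking $w=P$ gives $\Delta_{\hat a}\le2r(m_P)$, which is the second claim.

Suppose a visit to $a$ in pass $w$, complete or not, has $s+1$ pulls. If $s=0$, it costs at most $1$. Otherwise the visit continued after pull $s$, so $s<m_w$ and, by (6),
$$\mu_a+2r(s)\ge\bar X_s+r(s)\ge L\ge\mu^*-2r(m_{w-1}).$$
Since $s\,r(s)\le m_w\,r(m_w)\le m_w\,r(m_{w-1})$, the visit costs
$$(s+1)\Delta_a\le1+2s\,r(s)+2s\,r(m_{w-1})\le1+4m_w\,r(m_{w-1}).\qquad∎$$
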